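\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\EE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\De}{\Delta}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\renewcommand{\th}{\theta}

\begin{document}

\title{At small levels, Student's test is conservative for every sample size and every symmetric parent that is long-tailed in van Zwet's sense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the parent distribution is symmetric and at least as long-tailed as the normal one in van Zwet's kurtosis order. We show that, beyond an absolute constant $t_0$, the tail of the $t$-statistic never exceeds that of Student's distribution. The constant depends neither on the sample size nor on the parent, and no moments are assumed. We do not evaluate $t_0$; it cannot be less than $\sqrt3$.
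\end{abstract}

\tableofcontents

\section{Summary and discussion}

For a sample $X=(X_1,\dots,X_n)$ with $n\ge2$, the self-normalized sum and Student's statistic are
\begin{equation}\label{eq:T}
W(X):=\frac{X_1+\dots+X_n}{|X|}\quad\text{and}\quad
T_n:=W(X)\sqrt{\frac{n-1}{n-W(X)^2}},
\end{equation}
where $|\cdot|$ is the Euclidean norm and $W(0):=0$. Let $F_p$ be Student's distribution function with $p$ degrees of freedom, and let $\Phi$ and $\varphi$ be the standard normal distribution and density functions.

For a centered normal sample, $T_n$ has distribution function $F_{n-1}$. Pinelis \cite{P} proved that
\begin{equation}\label{eq:P}
0<\Phi(t)-F_p(t)<\frac{0.158\ldots}{p}\qquad(t>0,\ p\ge4),
\end{equation}
with the best possible constant. For other parents, the distance between the law of $T_n$ and either distribution is usually bounded in terms of moments. Such bounds are weakest when the tails are long. Yet it has long been believed that for long-tailed symmetric parents the error has a known sign, so that the $t$-test is conservative:
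\begin{equation}\label{eq:main}
\P(T_n>t)\le1-F_{n-1}(t).
\end{equation}
See Hotelling \cite{Hot}, Efron \cite{Ef} and especially Benjamini \cite{Ben}, who asked whether this belief can be turned into a theorem.

The classical ordering of symmetric distributions by kurtosis is due to van Zwet \cite{vZ}. Let $\HH$ be the set of odd nondecreasing functions $h\not\equiv0$ on $\mathbb R$ that are convex on $[0,\infty)$. Call a distribution \emph{long-tailed} if it is the law of $h(\xi)$, where $h\in\HH$ and $\xi$ is standard normal. Examples are the logistic and Laplace laws \cite{vZ}, Johnson's laws with $h(r)=\sinh\beta r$, and Tukey's laws with $h(r)=re^{\beta r^2}$, where $\beta>0$. A long-tailed law may have an atom at $0$, a discontinuous density, or no finite moments.

\begin{theorem}\label{th:main}
There is an absolute constant $t_0$ such that \eqref{eq:main} holds for every $n\ge2$, every i.i.d.\ sample of size $n$ from a long-tailed distribution, and every $t\ge\min(t_0,n-1)$.
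\end{theorem}

The normal law is itself long-tailed. So, in this range of $t$, Student's tail is the exact upper bound over the class. By symmetry and \eqref{eq:P}, we obtain the following.

\begin{corollary}
For every long-tailed parent and every $n\ge2$, the one-sided $t$-test is conservative at all levels up to $1-\Phi(t_0)$, and the two-sided test at all levels up to twice that number. Also, for $n\ge5$ and $t\ge t_0$,
\[
\P(T_n>t)<1-\Phi(t)+\frac{0.158\ldots}{n-1}.
\]
\end{corollary}

Theorem~\ref{th:main} follows from an inequality on the sphere. Here and below, functions of one variable act on vectors coordinatewise.

\begin{theorem}\label{th:sphere}
There is an absolute constant $x_0$ with the following property. If $n\ge2$, $z$ is uniformly distributed on the sphere of radius $\sqrt n$ in $\mathbb R^n$, $h\in\HH$, and $x\ge\min(x_0,\sqrt{n-1})$, then
\begin{equation}\label{eq:sphere}
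P_h:=\P\big(W(h(z))>x\big)\le P_0:=\P\big(W(z)>x\big).
\end{equation}
\end{theorem}

Thus the conclusion of Theorem~\ref{th:main} also holds for the dependent sample $h(Y)$, where $Y$ is any spherically symmetric random vector.

Some threshold is necessary.

\begin{proposition}\label{prop}
Any constant $t_0$ as in Theorem~\ref{th:main} satisfies $t_0\ge\sqrt3$.
\end{proposition}

We have not evaluated $t_0$, and the proof would give a large value. In particular, \emph{we do not prove that the $5\%$ level is covered}. It seems plausible that Theorem~\ref{th:sphere} holds with $x_0=\sqrt3$, but we leave this open.

Let us compare these results with earlier ones. Benjamini \cite{Ben} studied \eqref{eq:main} geometrically under several notions of long-tailedness. He proved it for critical values that are large enough for the given sample size, and gave counterexamples for lower ones. The easy range $t\ge n-1$ of Theorem~\ref{th:main} is of this kind and is not new. What is new is a threshold that does not grow with $n$, which is needed for any statement about a fixed level.

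Such a threshold was obtained by Bakirov and Sz\'ekely \cite{BS} (see also \cite{Sz}) for scale mixtures of normal laws. Their result is explicit and covers two-sided levels up to $2(1-\Phi(\sqrt3))=0.083\ldots$. It rests on the sample being conditionally Gaussian, which need not be the case here. For instance, if $h$ is strictly increasing and piecewise linear but not linear, then the density of $h(\xi)$ has jumps away from $0$, and so it is not a normal scale mixture.

For all symmetric parents, Pinelis \cite{P94}, building on Efron \cite{Ef} and Eaton \cite{Ea70,Ea74}, proved that $\P(W(X)>x)\le\frac{2e^3}9(1-\Phi(x))$. The constant factor prevents this from giving \eqref{eq:main}. Finally, Hall's expansion \cite{Hall} yields \eqref{eq:main} for a fixed $t>\sqrt3$ and a fixed non-normal long-tailed parent with a finite fourth moment. It does so only for $n$ beyond a bound that depends on both.

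\section{Proofs}

Following Efron \cite{Ef}, we condition on the absolute values of the observations, so that $W$ becomes a Rademacher sum. Applying $h$ makes its weights more unequal. This decreases suitable generalized moments, but it need not decrease tail probabilities. Moreover, the two sides of \eqref{eq:sphere} can be arbitrarily close, so that every error term has to be compared with the gain.

The first step is to note that stretching very large coordinates cannot lead to a rejection (Lemma~\ref{lem:far}). What remains of the nonlinearity of $h$ is measured by one number $\de$. If $x$ is of order $\sqrt n$, a law of large numbers then suffices (Lemma~\ref{lem:large}).

For smaller $x$, we show that the low-frequency part of the Rademacher tail does decrease as the weights become more unequal (Lemma~\ref{lem:fine}). The high-frequency part is small on average, because the convexity of $h$ makes the parent unimodal (Lemma~\ref{lem:sph}). This proves the theorem unless $\de$ is exponentially small in $n$ (Lemma~\ref{lem:macro}). The remaining case follows by linearization (Lemma~\ref{lem:lin}).

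\subsection{Lemmas, and proofs of the main results}

In all the lemmas we assume that
\begin{equation}\label{eq:stand}
x_0\le x<\sqrt{n-1},\qquad h\in\HH,\qquad h>0\text{ on }(0,\infty),
\end{equation}
where $x_0$ is large. Then $n>x_0^2$ is large too. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $\asymp$ means equality up to such factors. Put
\[
w:=x/\sqrt n,\qquad s:=\sqrt{1-w^2}>n^{-1/2},\qquad r_*:=1/w+s.
\]

For a unit vector $b$, let $S_b:=\sum\varepsilon_ib_i$, where the $\varepsilon_i$ are independent random signs, and let $\psi(b):=\P(S_b>x)$. Then
\[
P_0=\E\psi(\th)\quad\text{and}\quad P_h=\E\psi(a),\quad\text{where}\quad
\th_i:=\frac{|z_i|}{\sqrt n},\quad a_i:=\frac{|h(z_i)|}{|h(z)|}.
\]
For unit vectors with positive coordinates, write $b\prec b'$ if $b_i'/b_i$ is a nondecreasing function of $b_i$. Since $h(r)/r$ is nondecreasing in $r>0$, we have $\th\prec a$ almost surely.

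\begin{lemma}\label{lem:maj}
If $b\prec b'$, then $\sum_{b_i>r}(b_i'^2-b_i^2)\ge0$ for all $r$, and $\sum f(b_i'^2)\ge\sum f(b_i^2)$ for all convex $f$. Also, $\E(S_{b'}-y)_+^3\le\E(S_b-y)_+^3$ for all $y\ge0$.
\end{lemma}

This is known. The differences $b_i'^2-b_i^2$ sum to $0$ and change sign at most once, from $-$ to $+$, as $b_i$ increases. Hence $(b_i'^2)$ majorizes $(b_i^2)$; cf.\ \cite{MOP}. The last assertion is Eaton's theorem \cite{Ea70,Ea74} that $\E(|S_b|-y)_+^3$ is Schur-concave in $(b_i^2)$.

Multiply $h$ by a constant so that its left derivative at $r_*$ equals $1$. Define an odd function $j$ and a number $\de=\de(h)$ by
\[
j(r):=r-h(r)\quad(0\le r\le r_*),\qquad j(r):=\de:=r_*-h(r_*)\quad(r\ge r_*).
\]
On $[0,\infty)$ the function $j$ is concave and nondecreasing. The function $h_*:=\id-j\in\HH$ is the affine continuation of $h$ beyond $r_*$, and $h_*\le h$ on $[0,\infty)$.

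\begin{lemma}\label{lem:far}
If $\de\le s$, then $P_h\le P_{h_*}$.
\end{lemma}

\begin{lemma}\label{lem:large}
For each $w_0\in(0,1)$ there is $n_0$ such that $P_h\le P_0$ whenever $w\ge w_0$ and $n\ge n_0$.
\end{lemma}

To measure how unequal the weights are, let
\begin{gather*}
f_\la(u):=\tfrac12\la^2u-\ln\cosh(\la\sqrt u),\qquad \La_\la(b):=\sum_i f_\la(b_i^2),\\
\La:=\La_x,\qquad \De:=\La(a)-\La(\th).
\end{gather*}
We have $f_\la(0)=f_\la'(0)=0$. With $\omega_k:=\pi(k-\frac12)$, the product formula for $\cosh$ gives
\begin{equation}\label{eq:f''}
f_\la''(u)=\sum_{k\ge1}\Big(\frac{\la^2}{\omega_k^2+\la^2u}\Big)^2\asymp\frac{\la^4}{(1+\la\sqrt u)^3}.
\end{equation}
Hence $f_x(u)\asymp\min(x^4u^2,x^2u)$, and so
\begin{equation}\label{eq:mass}
\sum_{b_i>r/x}b_i^2\le\frac{C\La(b)}{r^2x^2}\qquad(0<r\le1).
\end{equation}
For $\la\in[x,2x]$, \eqref{eq:f''} gives $f_x''\le f_\la''\le16f_x''$. Therefore $\La_\la\le16\La$ and, if $b\prec b'$,
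\begin{equation}\label{eq:16}
0\le\La(b')-\La(b)\le\La_\la(b')-\La_\la(b)\le16\big(\La(b')-\La(b)\big).
\end{equation}
Also, $\sum f_x'(\th_i^2)(a_i^2-\th_i^2)\ge0$ by Lemma~\ref{lem:maj}. Taylor's formula and \eqref{eq:f''} then show that
\begin{equation}\label{eq:breg}
\De\ge c\sum_{a_i\ge2\th_i}\min(1,x^4a_i^4).
\end{equation}

Let $M_b(\zeta):=\prod\cosh(\zeta b_i)$. Call $b$ \emph{spread} if $\La(b)\le\ka_0x^2$. By \eqref{eq:mass}, we can fix $\ka_0\in(0,\frac1{64})$ so small that, for all spread $b$ and all $\la\in[x,2x]$,
\begin{equation}\label{eq:spread}
\sum_{b_i>1/x}b_i^2\le\tfrac1{50},\qquad
0.9\la\le(\ln M_b)'(\la)\le\la,\qquad 0.9\le(\ln M_b)''(\la)\le1.
\end{equation}
Put $q:=x^{-1}e^{-x^2/2}$. The next two lemmas hold for any fixed vectors $\th\prec a$.

\begin{lemma}\label{lem:crude}
If $\La(\th)\le\ka_0x^2/2$, then
\[
cqe^{-16\La(\th)}\le\psi(\th)\le Cq\quad\text{and}\quad\psi(a)\le Ce^{-\De/2}\psi(\th).
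\]
\end{lemma}

For $L\ge1$, let
\[
\rho_L(b):=\int_L^{\exp(L^2)}\prod_i|\cos(yb_i)|\,\frac{dy}y.
\]

\begin{lemma}\label{lem:fine}
Suppose that $\La(\th)\le\ka_0x^2/2$, that $a$ is spread, and that $L\ge2x$. Suppose also that $\sum_{i\in I}a_i^2\ge\frac12$, where $I:=\{i:\max(a_i,\th_i)\le1/L\}$. Then
\[
\psi(a)-\psi(\th)\le-c\,\psi(\th)\min(1,\De)+C\big(e^{-cL^2}+\rho_L(a)+\rho_L(\th)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:sph}
\emph{(i)} If nonnegative functions $g_i$ are all nondecreasing or all nonincreasing, then $\E\prod g_i(|z_i|)\le\prod\E g_i(|z_i|)$.

\emph{(ii)} Let $X:=h(z)$, $1\le L\le\sqrt n$, $v>0$ and $c_1\in(0,1)$. If $n\E\min(1,L^2X_1^2/v^2)\ge c_1L^2$, then
\[
\E\big[\rho_L(a);\ c_1v\le|X|\le v\big]\le Ce^{-cL^2},
\]
where $c,C$ depend only on $c_1$. In particular, $\E\rho_L(\th)\le Ce^{-cL^2}$.
\end{lemma}

\begin{lemma}\label{lem:macro}
There are absolute constants $\gamma>0$ and $w_0\in(0,\frac12]$ such that, if $x_0$ is large enough and $w\le w_0$, then
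\[
P_h-P_0\le-\de e^{-\gamma n}+e^{-10\gamma n}.
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
Let $w\le\frac12$. There is a linear functional $A$, depending only on $n$ and $x$, such that $|A(k)|\le Cn\int_{-\sqrt n}^{\sqrt n}|k|$ and
\[
\big|\P\big(W(z-k(z))>x\big)-P_0+A(k)\big|\le n^C\eta^2
\]
for every odd nondecreasing function $k$ with $|k|\le\eta\le n^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sphere}]
Replacing $h$ by $h+\epsilon\,\id$, letting $\epsilon\downarrow0$ and using Fatou's lemma, we may assume that $h>0$ on $(0,\infty)$.

If $x\ge\sqrt{n-1}$, then $W(h(z))>x$ forces all $z_i$ to be positive. In that case $W(h(z))=\sum a_i\le\sum\th_i=W(z)$ by Lemma~\ref{lem:maj}. So assume \eqref{eq:stand}.

Take $w_0$ and $\gamma$ from Lemma~\ref{lem:macro}. If $x_0^2\ge n_0$, then Lemma~\ref{lem:large} covers the case $w\ge w_0$. Let $w\le w_0$, and put $\de_1:=e^{-4\gamma n}$. If $\de\ge\de_1$, then Lemma~\ref{lem:macro} gives \eqref{eq:sphere}. If $\de<\de_1$, then $P_h\le P_{h_*}$ by Lemma~\ref{lem:far}. This settles the case $\de=0$, in which $h_*=\id$.

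Suppose that $0<\de<\de_1$. Let $k$ be the odd function equal to $\min\big(r/2,\de_1j(r)/\de\big)$ for $r\ge0$. Then $\id-k$ satisfies \eqref{eq:stand}, and $\de(\id-k)=\de_1$. By Lemmas~\ref{lem:macro} and~\ref{lem:lin},
\[
A(k)\ge\de_1e^{-\gamma n}-e^{-10\gamma n}-n^C\de_1^2.
\]
The functions $k$ and $\de_1j/\de$ differ by at most $\de_1$, and only on $[-2\de_1,2\de_1]$. It follows that $A(j)\ge\frac12\de e^{-\gamma n}$. A second application of Lemma~\ref{lem:lin} gives
\[
P_{h_*}-P_0\le-\tfrac12\de e^{-\gamma n}+n^C\de^2\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A standard normal vector can be written as $Rz$, with $R>0$ independent of $z$. Given $R$, the function $h(R\,\cdot)$ is in $\HH$. By \eqref{eq:T}, $T_n>t$ is equivalent to $W>x$, where $x^2=nt^2/(n-1+t^2)$. If $t\ge n-1$, then $x^2\ge n-1$. If $1\le t<n-1$, then $x^2\ge t/2$. So Theorem~\ref{th:sphere} gives the result with $t_0=2x_0^2$.
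\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The law of $\xi+\xi^3$ is long-tailed and has a density and all moments. Its excess kurtosis is $\ka=14868/22^2-3>0$. Subtracting the two-term expansions \cite{Hall} for this law and for the normal one, we get
\[
\P(T_n>t)-\big(1-F_{n-1}(t)\big)=\frac{\ka\,t(3-t^2)\varphi(t)}{12n}+o(1/n).
\]
For fixed $t\in(0,\sqrt3)$, this is positive when $n$ is large.
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $y:=h_*(z)$ and $y':=h(z)$. Then $|y|\le\sqrt n$. The vector $y'$ is obtained from $y$ by moving away from $0$ some coordinates with $|y_i|\ge r_*-\de\ge1/w\ge|y|/x$. The function $G(y):=\sum y_i-x|y|$ is concave, so
\[
G(y')\le G(y)+\sum_i\big(1-xy_i/|y|\big)(y_i'-y_i)\le G(y).
\]
Finally, $W>x$ is equivalent to $G>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
In this proof, constants depend on $w_0$. Write
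\begin{equation}\label{eq:mer}
z_i=m+\si g_i,\qquad m:=W(z)/\sqrt n,\qquad\si:=\sqrt{1-m^2}.
\end{equation}
The vector $g$ is independent of $m$ and uniform on $\{\sum g_i=0,\ \sum g_i^2=n\}$.

Let $\tau:=W/\sqrt{n-W^2}$; this is the mean of the coordinates divided by their standard deviation. Put $\tau_0:=w/s$ and $Q(r):=\P(\tau(z)>r)$. On $\{\tau>0\}$, the density of $\ln\tau(z)$ is proportional to $\tau(1+\tau^2)^{-n/2}$. Hence
\begin{equation}\label{eq:Q}
e^{-nv}Q(r)\le Q(re^v)\le e^{-cnv}Q(r)\qquad(r\ge\tau_0/2,\ v\ge0).
\end{equation}

\emph{Step 1: small perturbations.} Let $K_1$ be a large constant, to be chosen before $n_0$. Let $k$ be a multiple of $j$ by a factor in $[0,1]$, with $\eta:=k(r_*)\le K_1/n$. Put $y:=z-k(z)$.

Suppose that $m\ge w/2$. Concavity and oddness give $|k(r)-k(m)|\le2\eta|r-m|/m$ for all real $r$. Expanding the mean and variance of the $y_i$, we find that
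\begin{equation}\label{eq:tau}
\ln\tau(y)=\ln\tau(z)-\frac1n\sum_iH(g_i)+O(\eta^2),
\end{equation}
where
\[
H(u):=\frac{k(m+\si u)}m-u\,\frac{k(m+\si u)-k(m)}\si .
\]
We have $|H(u)|\le C\eta(1+u^2)$, so that $|\ln\tau(y)-\ln\tau(z)|\le C\eta$.

We claim that $\E H(\xi)\ge c\eta$ if $|\ln(\tau(z)/\tau_0)|\le\frac12$. In this range, $\si\asymp s$ and $r_*\le m+C\si$. The function $k$ is an integral, with respect to a positive measure, of the truncations $k_\beta(r):=\max(-\beta,\min(r,\beta))$ with $0<\beta\le r_*$. So it suffices to get the lower bound $c\beta$ for $k_\beta$. For this function, Gaussian integration by parts gives
\[
\E H(\xi)=\frac{\E k_\beta(m+\si\xi)}m-p(m)=\frac1m\int_0^m\big(p(t)-p(m)\big)\,dt,
\]
where $p(t):=\P(|t+\si\xi|\le\beta)$.

First let $\si$ be less than a small constant. If $\beta\le m/2$, then $\E k_\beta(m+\si\xi)\ge\beta/2$ and $p(m)\le\beta/4$. If $m/2<\beta\le m+C\si$, then
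\[
\E H(\xi)\ge\min(\beta/m,1)-\Phi\big((\beta-m)/\si\big)-O(\si)\ge c.
\]
For the remaining $\si$, the claim follows by compactness. Indeed, $p(t)/\beta$ extends continuously to $\beta=0$, and it is strictly decreasing in $t\ge0$ for each $\beta\ge0$.

The empirical distribution function of the $g_i$ tends to $\Phi$ uniformly in probability, and its second moment is $1$. On each bounded interval, the variation of $H$ is $O(\eta)$, uniformly in the parameters. So there is an event $G_n$, determined by $g$, with $\P(G_n)\to1$, on which the average in \eqref{eq:tau} is at least $c\eta$ throughout the range of the claim.

Let $r\ge\tau_0e^{-1/4}$. Since $|W(y)-W(z)|\le2\eta\sqrt n$, the inequality $\tau(y)>r$ implies $m\ge w/2$. Hence \eqref{eq:Q} gives $\P(\tau(y)>r)\le e^{Cn\eta}Q(r)$. If also $r\le\tau_0e^{1/4}$, it gives
\begin{equation}\label{eq:br}
\P(\tau(y)>r)\le Q(r)\big[\P(G_n)e^{-cn\eta}+\P(G_n^c)e^{Cn\eta}\big].
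\end{equation}
The bracket is convex in $n\eta$ and equals $1$ at $0$. At $K_1$ it is at most $2e^{-cK_1}\le1$ when $n$ is large. So, if $\de\le K_1/n$, we may take $k=j$ and get $P_{h_*}\le P_0$. Lemma~\ref{lem:far} then completes the proof in this case.

\emph{Step 2: $\de>K_1/n$.} Take $\eta=K_1/n$. Both $h/h_*$ and $h_*/(\id-k)$ are nondecreasing on $(0,\infty)$. With $\ell:=s^2/\sqrt n$, Markov's inequality and Lemma~\ref{lem:maj} give
\[
P_h\le\ell^{-3}\E\big(W(y)-x+\ell\big)_+^3=\int_0^\infty3v^2\,\P\big(W(y)>x-\ell+v\ell\big)\,dv.
\]
The derivative of $\ln\tau$ with respect to $W$ is $n/(W(n-W^2))$. It is at least $c/(n\ell)$ on $[x-\ell,\sqrt n)$, and at most $C/(n\ell)$ on $[x-\ell,x+cn\ell]$. By \eqref{eq:Q},
\[
\P\big(W(z)>x-\ell+v\ell\big)\le Ce^{-cv}P_0\qquad(v\ge0).
\]
By Step 1, replacing $z$ by $y$ multiplies this bound by at most $2e^{-cK_1}$ for $v\le cn$, and by at most $e^{CK_1}$ for all $v$. Thus $P_h\le(Ce^{-cK_1}+o(1))P_0$, with $c,C$ independent of $K_1$. It remains to take $K_1$ large.
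\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
This is the usual exponential change of measure; cf.\ \cite{Tal}. Let $b$ be spread and $\la\in[x,2x]$. Let $\E_\la$ refer to the law with density $e^{\la S_b}/M_b(\la)$. Then
\[
\psi(b)=e^{-\la x}M_b(\la)\,\E_\la\big[e^{-\la(S_b-x)};S_b>x\big].
\]
Under this law the summands are independent, and the variance of $S_b$ lies in $[0.9,1]$. The sum of the third absolute central moments is at most
\begin{equation}\label{eq:third}
2\sum_ib_i^3\cosh^{-2}(\la b_i)\le C/x.
\end{equation}
By the Berry--Esseen inequality, intervals of length $1/x$ have probability at most $C/x$. So the last expectation is at most $C/x$.

By \eqref{eq:spread}, the minimizer $\la_b$ of $e^{-\la x}M_b(\la)$ lies in $[x,2x]$. For $\la=\la_b$ the mean of $S_b$ is $x$. The interval $(x,x+C/x]$ then has probability at least $1/x$ if $C$ is large. Therefore
\begin{equation}\label{eq:saddle}
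\psi(b)\asymp x^{-1}e^{-\la_bx}M_b(\la_b).
\end{equation}
Since $\ln M_b(\la)=\la^2/2-\La_\la(b)$, the bounds on $\psi(\th)$ follow.

By \eqref{eq:16}, $M_a(\la_\th)\le e^{-\De}M_\th(\la_\th)$. If $a$ is spread, we get $\psi(a)\le Ce^{-\De}\psi(\th)$. Otherwise $\De\ge\ka_0x^2/2$, and Chernoff's bound gives $\psi(a)\le Cxe^{-\De}\psi(\th)\le Ce^{-\De/2}\psi(\th)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Define $b=b(r)$ by $b_i^2=(1-r)\th_i^2+ra_i^2$ for $0\le r\le1$. A dot will denote $d/dr$. We have $\th\prec b\prec a$, so each $b$ is spread. By Lemma~\ref{lem:maj}, $\sum_Ib_i^2\ge\frac12$.

Since $|\cosh(v+\mathrm iy)|^2=\cosh^2v-\sin^2y$, the factors of $M_b$ indexed by $I$ give
\begin{equation}\label{eq:decay}
|M_b(v+\mathrm iy)|\le M_b(v)e^{-cy^2}\qquad(0\le v\le2x,\ |y|\le L).
\end{equation}
The same holds if any one factor is omitted from both sides. Using $|\sinh\zeta/\zeta|\le\cosh\operatorname{Re}\zeta$, we get in the same range
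\begin{equation}\label{eq:dot}
|\dot M_b(v+\mathrm iy)|\le|v+\mathrm iy|^2M_b(v)e^{-cy^2}.
\end{equation}

The low-frequency part of $\psi(b)$ is
\[
\Psi(b):=\frac12-\frac1\pi\int_0^L\frac{\sin xy}y\,M_b(\mathrm iy)\,dy.
\]
Apply Esseen's smoothing inequality, with frequencies up to $e^{L^2}$, to the law of $S_b$ and the signed measure with Fourier transform $M_b(\mathrm iy)\chi(y/L)$. Here $\chi$ is a smooth even cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. In view of \eqref{eq:decay}, this yields
\begin{equation}\label{eq:ess}
|\psi(b)-\Psi(b)|\le C\big(e^{-cL^2}+\rho_L(b)\big).
\end{equation}

Next,
\[
\dot\Psi=\frac1{2\pi\mathrm i}\int_{-\mathrm iL}^{\mathrm iL}e^{-\zeta x}\dot M_b(\zeta)\,\frac{d\zeta}\zeta,
\]
and the integrand is entire. Shift the segment to the line $\operatorname{Re}\zeta=\la:=\la_b$. The horizontal sides contribute $O(e^{-cL^2})$, by \eqref{eq:dot} and because $e^{-vx}M_b(v)\le1$ for $0\le v\le2x$. On the new segment, $\dot M_b=-M_bR$, where
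\[
R(\zeta):=\sum_i(a_i^2-\th_i^2)f_\zeta'(b_i^2)=\int_0^1f_\zeta''(u)\sum_{b_i^2>u}(a_i^2-\th_i^2)\,du.
\]
The last sum is nonnegative by Lemma~\ref{lem:maj}. In particular, $R(\la)\ge R(x)=\dot\La\ge0$.

Let $\zeta=\la+\mathrm iy$ and $e(\zeta):=\zeta^2/(\omega_k^2+\zeta^2u)$. We have
\[
|\omega_k^2+\zeta^2u|\ge|\zeta|\operatorname{Re}(\omega_k^2/\zeta+\zeta u)\ge\omega_k^2\la/|\zeta|,
\]
and hence
\[
\Big|\frac{e(\zeta)}{e(\la)}-1\Big|=\frac{\omega_k^2|\zeta^2-\la^2|}{\la^2|\omega_k^2+\zeta^2u|}\le\frac{C(1+|y|)^3}x.
\]
By the series in \eqref{eq:f''}, $|R(\zeta)-R(\la)|\le Cx^{-1}(1+|y|)^6R(\la)$. Together with \eqref{eq:decay}, this gives
\[
\dot\Psi=-\frac{R(\la)e^{-\la x}M_b(\la)}{2\pi\la}
\Big[\int_{-L}^Le^{-\mathrm ixy}\frac{M_b(\la+\mathrm iy)}{M_b(\la)}\,dy+O(1/x)\Big]+O(e^{-cL^2}).
\]
The integrand here is $\E_\la e^{\mathrm iy(S_b-x)}$. Its modulus is at most $e^{-cy^2}$. By \eqref{eq:third}, it equals $e^{-\si^2y^2/2}+O(|y|^3/x)$ for some $\si^2\in[0.9,1]$. So the bracket exceeds $1$ if $x_0$ is large.

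By \eqref{eq:16} and \eqref{eq:saddle}, $x^{-1}e^{-\la x}M_b(\la)\ge c\,\psi(\th)e^{-16(\La(b)-\La(\th))}$. Therefore
\[
\dot\Psi\le-c\,\psi(\th)e^{-16(\La(b)-\La(\th))}\dot\La+Ce^{-cL^2}.
\]
Integrate over $r\in[0,1]$, and use \eqref{eq:ess} at the two endpoints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sph}]
(i) This is a standard negative dependence property; cf.\ \cite{JP}. Given $z_1$, the other coordinates are uniform on the sphere of radius $\sqrt{n-z_1^2}$. So $g_1(|z_1|)$ and $\E[\prod_{i>1}g_i(|z_i|)\mid z_1]$ are monotone in $|z_1|$ in opposite directions, and their covariance is nonpositive. Now repeat with $z_2$, and so on.

(ii) Such products of cosines are also averaged in \cite{Hall,BR}; we need a bound that is uniform in $h$. Let $k\le n/2$. The density of $(z_1,\dots,z_k)$ at $y$, relative to the standard normal law, is the $\chi^2_{n-k}$ density at $n-|y|^2$ divided by the $\chi^2_n$ density at $n$. This is at most $C$; cf.\ \cite{DF}.

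The distribution function $2\Phi(h^{-1}(y))-1$ of $|h(\xi)|$ is concave. So the law of $h(\xi)$ is a mixture of symmetric uniform laws, and hence
\[
1-\E|\cos(rh(\xi))|\ge c\E\min(1,r^2h(\xi)^2)\ge c\E\min(1,r^2X_1^2).
\]
Keeping only $\lfloor n/2\rfloor$ factors, we get $\E\prod|\cos(rX_i)|\le Ce^{-cL^2}$ for all $r\ge L/v$. On the event $c_1v\le|X|\le v$,
\[
\rho_L(a)\le\int_{L/v}^{\exp(L^2)/(c_1v)}\prod_i|\cos(rX_i)|\,\frac{dr}r.
\]
Taking expectations gives the result. For the last assertion, take $h=\id$ and $v=\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:macro}]
Fix $K\ge1$ so large that, in Lemma~\ref{lem:crude},
\begin{equation}\label{eq:half}
\psi(a)\le\tfrac12\psi(\th)\quad\text{if }\De\ge K.
\end{equation}
Then fix a small $\ka_1\le10^{-3}$, and after it a large $B$. Let $\TT$ be the event that all of the following hold:
\begin{itemize}
\item $\sum_{|z_i|>B}\th_i^2\le\ka_1$;
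\item at least $\frac12n\P(|\xi|>2B)$ of the $|z_i|$ exceed $B$;
\item some $|z_i|$ lies in $[\frac12,1]$.
\end{itemize}
Writing $z$ as a normalized Gaussian vector and using Chernoff's bound, we see that $\P(\TT^c)\le Ce^{-cn}$.

On $\TT$ we have $\La(\th)\le C(B^2w^2+\ka_1)x^2\le\ka_0x^2/2$, provided that $\ka_1$ and $w_0$ are small. So Lemma~\ref{lem:crude} applies on $\TT$, and $a$ is spread on $\TT\cap\{\De<K\}$. Our main task is to prove that
\begin{equation}\label{eq:goal}
P_h-P_0\le-c\Gamma+Ce^{-cn},\quad\text{where}\quad\Gamma:=\E\big[\psi(\th)\min(1,\De);\TT\big].
\end{equation}
The constants here will not change when $x_0$ is increased or $w_0$ is decreased. By the \emph{mass} of a set of indices we mean the sum of the $a_i^2$ over it.

\emph{Case 1: $x^4\ge n$.} Take $L:=\sqrt n/(2B)$, so that $L\ge2x$ if $w_0$ is small. On $\TT\cap\{\De<K\}$, consider the indices with $|z_i|>B$ or $a_i>1/L$. Each belongs to one of three groups:
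\begin{itemize}
\item those with $a_i>1/x$, of mass at most $\frac1{50}$ by \eqref{eq:spread};
\item those with $|z_i|>B$ and $a_i<2\th_i$, of mass at most $4\ka_1$;
\item those with $a_i\ge2\th_i$ and $1/L<a_i\le1/x$, of mass at most $CKL^2/x^4\le CK/B^2$ by \eqref{eq:breg}.
\end{itemize}
So the remaining indices have mass at least $\frac12$, and Lemma~\ref{lem:fine} applies. It also follows that $|h(z)|\le v:=\sqrt{2n}\,h(B)$, while $|h(z)|\ge cv$ by the definition of $\TT$. Since $\P(|z_1|>B)\ge c$, Lemma~\ref{lem:sph}(ii) applies too. Together with \eqref{eq:half}, this proves \eqref{eq:goal}.

\emph{Case 2: $x^4<n$.} Now a small fraction of the sample may carry most of the mass, and $L$ must be adapted to $h$. Let $X$ be the constant multiple of $h(z)$ for which
\[
\sum_i\E Y_i=1,\quad\text{where}\quad Y_i:=\min(X_i^2,x^{-2}).
\]
Call an index $i$ \emph{inflated} if $|X_i|>4\th_i$. This is equivalent to $\th_i>\th_*$ for some nonrandom $\th_*\in[0,\infty]$. Put
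\[
Z_i:=x^4Y_i^2\,\mathbf 1\{i\text{ is inflated}\}\in[0,1],\qquad Z:=\sum_iZ_i,\qquad\mu:=\E Z.
\]
Since $\E\sum\th_i^4\le3/n$, we have
\begin{equation}\label{eq:Y2}
\sum_i\E Y_i^2\le\mu/x^4+768/n\quad\text{and}\quad\E\La(\th)\le C.
\end{equation}
In particular, $P_0\ge cq$ by Lemma~\ref{lem:crude}. By Lemma~\ref{lem:sph}(i), the Chebyshev and Chernoff bounds apply to sums of nondecreasing functions of the $|z_i|$ as if the terms were independent.

\emph{Case 2a: $\mu\ge x$.} With probability $1-O(x^{-1/2})$, we have $Z\ge x/2$, $\sum Y_i\le2$ and $\La(\th)\le\sqrt x$. We claim that $\De\ge K$ on this event. Suppose not; then $\La(a)\le2\sqrt x$. At most $2x^2$ indices have $|X_i|>1/x$. By \eqref{eq:mass} with $r=\frac14$, their mass is at most $\frac12$. So $|X|^2\le2\sum Y_i\le4$, and hence $\La(a)\ge cZ\ge cx/2$, a contradiction.

Now \eqref{eq:half} and Lemma~\ref{lem:crude} give
\[
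P_h\le\tfrac12P_0+Cqx^{-1/2}+\P(\TT^c)\le\tfrac34P_0+Ce^{-cn}.
\]
This implies \eqref{eq:goal}, because $\Gamma\le P_0$.

\emph{Case 2b: $\mu<x$.} With $B_1:=\max(8B,1000)$, define $L$ and $r$ by
\[
L^{-2}:=B_1^2(\mu/x^4+1/n),\qquad r:=1/(2L).
\]
Then $cx^3\le L^2\le n$, so that $L\ge2x$. Let
\[
U:=\sum_i\min(X_i^2,r^2),\qquad U':=\sum_iY_i\,\mathbf 1\{i\text{ is inflated},\ |X_i|>r\},
\]
and let $\EE:=\{\frac34\le U\le2,\ U'\le\frac1{50}\}$. By \eqref{eq:Y2}, both $1-\E U$ and $\E U'$ lie in $[0,\frac1{200}]$. Hence
\begin{equation}\label{eq:E}
\P\big(U\notin[\tfrac34,2]\big)\le2e^{-cL^2},\qquad\P\big(U'>\tfrac1{50}\big)\le C\mu/x^4.
\end{equation}

On $\TT\cap\EE\cap\{\De<K\}$, split the indices with $|X_i|>r$ into three groups:
\begin{itemize}
\item those not inflated, for which $|z_i|>B$ and so $\sum X_i^2\le16\ka_1$;
\item the inflated ones with $|X_i|\le1/x$, for which $\sum X_i^2\le\frac1{50}$;
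\item the inflated ones with $|X_i|>1/x$, which number at most $x^2/50$ and so have mass at most $\frac1{25}$ by \eqref{eq:spread}.
\end{itemize}
It follows that $\frac34\le|X|^2\le3$, and that the three groups have total mass at most $\frac1{10}$. All other indices have $a_i\le1/L$. Those among them with $\th_i>1/L$ have $a_i<\th_i$ and $|z_i|>B$, so their mass is at most $\ka_1$.

Thus Lemma~\ref{lem:fine} applies. So does Lemma~\ref{lem:sph}(ii) with $v=2$, because $n\E\min(1,L^2X_1^2/4)\ge L^2\E U/4$. Moreover, inflated indices have $a_i\ge2\th_i$, so that $\De\ge cZ$ by \eqref{eq:breg}.

On $\TT\cap\{\De\ge K\}$ we use \eqref{eq:half}, and on $\TT\setminus\EE$ we use $\psi(a)+\psi(\th)\le Cq$. Altogether,
\begin{equation}\label{eq:sum}
P_h-P_0\le-c\Gamma-c\E\big[\psi(\th)\min(1,Z);\TT\big]
+Cq\P\big(\TT,\ U'>\tfrac1{50}\big)+Ce^{-cL^2}.
\end{equation}

Suppose first that $\th_*>1/x$. Then $U'>\frac1{50}$ requires more than $x^2/50$ indices with $\th_i>1/x$, which is impossible on $\TT$. Also, $\mu\le n\P(\th_1>1/x)\le Cne^{-c\sqrt n}$, so that $L^2\asymp n$. Hence \eqref{eq:goal} holds.

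Suppose now that $\th_*\le1/x$. Then $Z_1=1$ whenever $\th_1>1/x$. Since $n/x^2$ is large, $\P(\th_1>2/x)\le\P(1/x<\th_1\le2/x)$. Therefore $n\E[Z_1;\th_1\le2/x]\ge\mu/2$.

Consider the probability measure with density proportional to $Z_1\mathbf 1\{\th_1\le2/x\}$. Under it, the mean of $\La(\th)$ is at most $C$, as one sees by conditioning on $z_1$. The mean of $Z$ is at most $1+2\mu$, by Lemma~\ref{lem:sph}(i). So, with probability at least $\frac12$ under this measure, $\La(\th)\le4C$ and $Z\le4+8\mu$. By exchangeability and Lemma~\ref{lem:crude},
\[
\E\psi(\th)\min(1,Z)\ge n\E\frac{\psi(\th)Z_1}{1+Z}\ge cq\min(1,\mu)\ge cq\mu/x.
\]
Restricting this expectation to $\TT$ costs at most $Ce^{-cn}$.

By \eqref{eq:E}, the third term on the right of \eqref{eq:sum} is at most $Cq\mu/x^4$. If $\mu/x^4\le1/n$, the last term is at most $Ce^{-cn}$. Otherwise $L^2\asymp x^4/\mu\ge x^3$, and the last term is at most $CqL^{-2}\le Cq\mu/x^4$. For large $x_0$, the gain $cq\mu/x$ absorbs $Cq\mu/x^4$. This completes the proof of \eqref{eq:goal}.

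\emph{A lower bound on $\Gamma$.} Put $v_i:=\th_i^2$ and $d_i:=a_i^2/\th_i^2$. Since $f_x''\ge c$ on $[0,1]$, Lemma~\ref{lem:maj} gives
\[
C\De\ge\sum_i(a_i^4-\th_i^4)\ge2\sum_iv_i(a_i^2-v_i)=\sum_{i,k}v_iv_k(v_i-v_k)(d_i-d_k).
\]
All terms of the last sum are nonnegative. On $\TT\cap\{|z_1|\ge2r_*\}$, keep one term in which $|z_i|$ is maximal and $|z_k|\in[\frac12,1]$. For this term $d_i\ge1$, and
\[
h(z_i)/z_i\ge1-\de/(2r_*),\qquad h(z_k)/z_k\le1-\de/r_*.
\]
So $d_i-d_k\ge\de/(2r_*)$. As $\de\le r_*\le2/w\le\sqrt n$, we get $\min(1,\De)\ge cn^{-4}\de$.

On $\TT$ we have $\psi(\th)\ge e^{-x^2}$ by Lemma~\ref{lem:crude}. The explicit density of $\th_1$ gives $\P(|z_1|\ge2r_*)\ge\P(\th_1\ge4/x)\ge ce^{-Cn/x^2}$. Hence
\[
\Gamma\ge cn^{-4}\de\,e^{-w_0^2n}\big(ce^{-Cn/x_0^2}-\P(\TT^c)\big).
\]
Fix $\gamma>0$ such that both $\P(\TT^c)$ and the last term in \eqref{eq:goal} are at most $e^{-10\gamma n}$ for large $n$. Then decrease $w_0$ and increase $x_0$ until the term $c\Gamma$ in \eqref{eq:goal} is at least $\de e^{-\gamma n}$.
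\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Use the representation \eqref{eq:mer}. By Taylor's formula,
\[
W(z-k(z))=W(z)-D(m,g)+O(n^C\eta^2),
\]
where
\[
D(m,g):=n^{-1/2}\sum_ik(z_i)(1-mz_i).
\]
Since $|W(z-k(z))-W(z)|\le2\eta\sqrt n$, only the values of $m$ with $|m-w|\le2\eta$ matter.

As $m$ moves to $w$ within this range, each $z_i$ moves by at most $C\eta\sqrt n$. The variable $w+sg_i$ has a density bounded by $C$, and the total variation of $k$ is at most $2\eta$. So the expected oscillation of $k$ over the corresponding interval is at most $C\eta^2\sqrt n$. Consequently,
\[
\E\sup_{|m-w|\le2\eta}|D(m,g)-D(w,g)|\le n^C\eta^2.
\]
The variable $W(z)$ is independent of $g$, and its density $p$ satisfies $p+|p'|\le C$. Conditioning on $g$, we obtain
\begin{align*}
\P\big(W(z-k(z))>x\big)&=\P\big(W(z)>x+D(w,g)\big)+O(n^C\eta^2)\\
&=P_0-p(x)\E D(w,g)+O(n^C\eta^2).
\end{align*}
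The functional $A(k):=p(x)\E D(w,g)$ is linear and satisfies the stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} N.~K. Bakirov and G.~J. Sz\'ekely. Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139:6497--6505, 2006.

\bibitem{BR} P.~Beckedorf and A.~Rohde. Non-uniform bounds and Edgeworth expansions in self-normalized limit theorems. arXiv:2207.14402.

\bibitem{Ben} Y.~Benjamini. Is the $t$ test really conservative when the parent distribution is long-tailed? \emph{J. Amer. Statist. Assoc.} 78:645--654, 1983.

\bibitem{DF} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23:397--423, 1987.

\bibitem{Ea70} M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41:1223--1226, 1970.

\bibitem{Ea74} M.~L. Eaton. A probability inequality for linear combinations of bounded random variables. \emph{Ann. Statist.} 2:609--614, 1974.

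\bibitem{Ef} B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64:1278--1302, 1969.

\bibitem{Hall} P.~Hall. Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \emph{Ann. Probab.} 15:920--931, 1987.

\bibitem{Hot} H.~Hotelling. The behavior of some standard statistical tests under nonstandard conditions. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 319--359, 1961.

\bibitem{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11:286--295, 1983.

\bibitem{MOP} A.~W. Marshall, I.~Olkin and F.~Proschan. Monotonicity of ratios of means and other applications of majorization. In \emph{Inequalities} (O.~Shisha, ed.), 177--190. Academic Press, 1967.

\bibitem{P94} I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22:357--368, 1994.

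\bibitem{P} I.~Pinelis. Exact bounds on the closeness between the Student and standard normal distributions. arXiv:1101.3328.

\bibitem{Sz} G.~J. Sz\'ekely. Student's $t$-test for scale mixture errors. arXiv:math/0610838.

\bibitem{Tal} M.~Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31:689--702, 1995.

\bibitem{vZ} W.~R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.

\end{thebibliography}

\end{document}
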